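\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\title{Linear relationships with unknown coefficients between non constant variances: a valid bootstrap test attaining the exact detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} Hirukawa and Ra\"{\i}ssi (2020) test a linear relationship with given coefficients between two time-varying variances, and report that their wild bootstrap fails when the coefficients are estimated. We test for one or several relationships with unknown coefficients, between any fixed number of variances. The asymptotic level is controlled uniformly, without smoothness of the variances or identification of the coefficients. Under identification the level is asymptotically exact and the test has root-$T$ local power. The same test attains the minimax detection boundary, constant included, for departures of unknown date, duration and shape. For piecewise Lipschitz variances with standardized Lipschitz constant $L$, this boundary is $(2L\log T/T)^{1/3}$. Knowing the coefficients would not lower it.

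\vspace*{.4cm}\noindent{\em Keywords:} Common variance patterns; CUSUM tests; wild bootstrap; weak identification; sharp minimax testing.

\vspace*{.4cm}\noindent{\em JEL codes:} C12; C14; C32.

\section{Introduction}

Non stationary economic series often move together, in the sense that a few linear combinations remove their non stationary features. For stochastic trends this is the cointegration of Engle and Granger (1987). For deterministic trends in the mean it is the cotrending studied by Bierens (2000) and by D\"uker, Pipiras and Sundararajan (2022), who test the number of such combinations. Sundararajan, Pipiras and Pourahmadi (2021) look for combinations of the series having a constant covariance. Hirukawa and Ra\"{\i}ssi (2020), HR hereafter, ask whether the innovation variances of a vector autoregressive (VAR) model satisfy $\sigma_2^2(r)=a_0\sigma_1^2(r)+b_0$ at every rescaled date $r$. For given $(a_0,b_0)$ and piecewise Lipschitz variances, they show that a wild bootstrap cumulative sum (CUSUM) test is valid and consistent against fixed alternatives.

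HR point out two limitations. Their bootstrap does not work with estimated coefficients, and their statistic may miss departures occurring in periods of low variance. The first problem is not a routine one. The regressor $\sigma_1^2$ is an unknown function, observed only through noise, and the coefficients cease to be identified when this function is nearly flat. The cotrending tests above allow for unknown coefficients, but their theory concerns fixed trend functions. To our knowledge it gives neither uniform level control nor optimal power.

In this paper we remove both limitations with a single test, for $q$ unknown relations between $d$ variances. Its asymptotic level is controlled uniformly over the null hypothesis, and is exact under a mild identification condition (Proposition \ref{p1}). We also find the smallest departure from the null hypothesis that can be uniformly detected, with its exact constant, and show that the test detects it (Propositions \ref{p2} and \ref{p3}). For piecewise Lipschitz variances this departure is of order $(\log T/T)^{1/3}$. The test of HR can miss departures of any order below $T^{-1/4}$, although it is given the coefficients.

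Exact detection constants in Gaussian noise were obtained by Lepski and Tsybakov (2000), D\"umbgen and Spokoiny (2001), and Chan and Walther (2013); see K\"ohne and Mies (2025) for multiscale tests with non Gaussian data. The closest result for variances is that of Brutsche and Riepl (2026). They test the constancy of the variance of one Gaussian series, and reach the exact constant with a kernel that depends on the smoothness exponent. Here the null hypothesis contains unknown functions, the innovations need only slightly more than four moments, breaks are allowed, and the exponent is unknown.

Several devices are borrowed. Rejecting only when all candidate coefficients are rejected is the projection principle of the weak identification literature (Dufour (1997), Stock and Wright (2000)). Minimizing a bootstrap criterion over a shrinking neighborhood is in the spirit of Bugni, Canay and Shi (2017) and Chernozhukov, Newey and Santos (2023). Adding a component of vanishing size is the power enhancement of Fan, Liao and Yao (2015). Self-normalized scans appear in Walther and Perry (2022) and in Fryzlewicz (2024), who also minimizes over the coefficients of observed regressors. What preserves the exact constant in our setting is Lemma \ref{l4}: a bounded number of time windows suffices to reject all candidate coefficients at once, however weakly they are identified.

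Section \ref{S1} presents the model, the test and the results. Section \ref{S2} works out two illustrations in the setting of HR. All proofs are in Section \ref{S3}.

\section{Testing for linear relations with unknown coefficients}\label{S1}

We observe, for $1-p\le t\le T$, the $d$-dimensional process
\begin{equation}\label{model}
X_t=\mu_0+\sum_{j=1}^pA_{0j}(X_{t-j}-\mu_0)+\Upsilon_t .
\end{equation}
The parameters $\mu_0$ and $A_{0j}$ are fixed and unknown. The law of the innovations may depend on $T$. Given a known $(d+1)\times k$ matrix $R$ of rank $k$, set
\[
W_t=R'(1,\Upsilon_{1t}^2,\dots,\Upsilon_{dt}^2)',\qquad m_t=E(W_t),\qquad \Omega_t=E(W_tW_t').
\]
We write $|\cdot|$ for the Euclidean and operator norms, and $\|x\|=\sup_{r\in[0,1]}|x(r)|$. Fix $K<\infty$ and $\nu>1$, where $\nu\le3/2$ without loss of generality.\\

\noindent\textbf{Assumption A0: Stable dynamics.}\\
$\det(I_d-\sum_jA_{0j}z^j)\ne0$ for $|z|\le1$, and $(X_t)$ is the causal solution of (\ref{model}).\\

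\noindent\textbf{Assumption A1: Heterogeneous innovations.}\\
(i) The $\Upsilon_t$, $t\le T$, are independent and centered, with $E|\Upsilon_t|^{4\nu}\le K$.\\
(ii) The eigenvalues of $E(\Upsilon_t\Upsilon_t')$ and of $\Omega_t$ are at least $1/K$.\\

Let $\mathcal P_T$ be the set of laws satisfying these assumptions. The moment condition is that of HR, and {\bf A1(ii)} is a uniform non degeneracy condition. Unlike in HR, the covariance and the shape of the innovation law may change arbitrarily from one date to the next.

Fix $1\le q\le k$, and let $\mathbb O$ be the set of $k\times q$ matrices with orthonormal columns. We test
\[
H_0:\ \mbox{there is $\Gamma\in\mathbb O$ such that $\Gamma'm_t=0$ for $1\le t\le T$.}
\]
Let $\mathcal P_{0,T}\subset\mathcal P_T$ be the corresponding set of laws. For $d=2$ and $q=1$, the choice $R=I_3$ leaves all the coefficients unknown, while $R=(-b_0,-a_0,1)'$ gives the hypothesis of HR. For $R=I_{d+1}$ and $q=d-1$, the hypothesis is that all $d$ variances are affine functions of one common pattern.

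The test examines each candidate $\Gamma$ in two ways. The first is a wild bootstrap CUSUM test. Let $\hat W_t$ be $W_t$ computed from the least squares residuals of (\ref{model}), fitted with an intercept. For a sequence $y_1,\dots,y_T$, let $\mathcal C[y]$ be the polygonal line equal to $T^{-1/2}\sum_{t=1}^jy_t$ at $r=j/T$, $0\le j\le T$. Define
\[
M=\mathcal C[m],\qquad \hat M=\mathcal C[\hat W],\qquad \hat M^*=\mathcal C[(\eta_t\hat W_t)_t],
\]
where the $\eta_t$ are independent of the data and iid, from a fixed law with mean zero and unit variance. Choose $\ell_T>0$ with $\ell_T\to0$, for instance $1/\log T$. Let $\mathcal U(\Gamma)$ be the set of $k\times q$ matrices $U$ with $U'\Gamma=0$ and $|U|\le\ell_T$. Put
\[
S(\Gamma)=\min_{U\in\mathcal U(\Gamma)}\|\Gamma'\hat M+U'\hat M\|,\qquad
S^*(\Gamma)=\min_{U\in\mathcal U(\Gamma)}\|\Gamma'\hat M^*+U'\hat M\|,
\]
and $\hat p(\Gamma)=P^*\{S^*(\Gamma)\ge S(\Gamma)\}$, where $P^*$ is the probability given the data. The term $U'\hat M$ is not resampled. It reproduces the effect of fitting the coefficients.

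The second is a scan over time. Choose integers $J=J_T\to\infty$ with $J^2=o(\log T)$. A {\em block} is a set $\{(i-1)h+1,\dots,ih\}\subset\{1,\dots,T\}$, where $h$ is a power of two and $\exp(\sqrt{\log T})\le h\le T/J$. A {\em window} $w$ is a collection of $J$ consecutive blocks of the same length $h$. For a real sequence $y$ define, with $0/0=0$,
\[
\chi_B(y)=\frac{\sum_{t\in B}y_t}{(\sum_{t\in B}y_t^2)^{1/2}},\qquad
Q_w(y)=\Big\{\sum_{B\in w}\chi_B(y)^2\Big\}^{1/2},\qquad
\tau_w=\Big(1+\frac1J\Big)\sqrt{2\log\frac Th}+2J .
\]
Let $\mathcal E$ be a $(1/J)$-net of the unit sphere of $\mathbb R^q$ with at most $(3J)^q$ points. We say that the scan {\em discards} $\Gamma$ if $Q_w((\Gamma e)'\hat W)>\tau_w$ for some $e\in\mathcal E$ and some window $w$. At the nominal level $\alpha\in(0,1)$, the test is
\begin{equation}\label{test}
\varphi_T=\mathbb I\{\mbox{for every $\Gamma\in\mathbb O$, either $\hat p(\Gamma)\le\alpha$ or the scan discards $\Gamma$}\}.
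\end{equation}

To describe its behavior near $H_0$, we attach to a sequence $\Gamma_T\in\mathbb O$ the quantities
\begin{equation}\label{defs}
D_T=\Gamma_T'M,\qquad \lambda_T=\min_{|u|=1,\ u'\Gamma_T=0}\|u'M\|,\qquad N_T(x)=\min_{V'\Gamma_T=0}\|x+V'M\|,
\end{equation}
where $V$ is a $k\times q$ matrix and $\lambda_T=\infty$ if $q=k$. The number $\lambda_T$ measures the strength of identification. Let $G_T=\mathcal C[g]$ with independent $g_t\sim\mathcal N(0,\Gamma_T'\Omega_t\Gamma_T)$, and let $z_T$ be the $(1-\alpha)$-quantile of $N_T(G_T)$.

\begin{proposition}\label{p1}
Under {\bf A0} and {\bf A1}:
\begin{itemize}
\item[(i)] $\displaystyle\limsup_{T\to\infty}\ \sup_{P\in\mathcal P_{0,T}}P(\varphi_T=1)\le\alpha$.
\item[(ii)] If $P_T\in\mathcal P_T$ and $\Gamma_T\in\mathbb O$ satisfy $\sum_{t=1}^T|\Gamma_T'm_t|^2=O(1)$ and $\ell_T\lambda_T\to\infty$, then
\[
P_T(\varphi_T=1)=P\{N_T(G_T+D_T)\ge z_T\}+o(1).
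\]
This probability tends to $\alpha$ if $D_T=0$. Its lower limit exceeds $\alpha$ if $\liminf N_T(D_T)>0$.
\item[(iii)] If $P_T\in\mathcal P_T$ and $\min_{\Gamma\in\mathbb O}\|\Gamma'M\|\to\infty$, then $P_T(\varphi_T=1)\to1$.
\end{itemize}
\end{proposition}

For $k=q=1$ we have $\mathcal U(\Gamma)=\{0\}$, and $\hat p$ is the $p$-value of HR with infinitely many replications. Parts (i) and (iii) need no identification. In particular the level is protected even if the series are homoscedastic, although the test may then be conservative.

We turn to optimality. Let $\psi\ge0$ be continuous on $[0,1]$ and not identically zero. We say that a unit vector $\gamma\in\mathbb R^k$ has a {\em departure} of shape $\psi$, duration $n$ and size $\rho$ if the following holds. There are consecutive dates $t_1,\dots,t_n$ in $\{1,\dots,T\}$, in increasing or decreasing order, and one choice of sign, such that
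\begin{equation}\label{dep}
\pm\gamma'm_{t_i}\ \ge\ \rho\,\psi(i/n)\,\max_{j\le n}(\gamma'\Omega_{t_j}\gamma)^{1/2},\qquad 1\le i\le n .
\end{equation}
The size is relative to the local noise level, so calm and volatile periods are treated alike. Let $\mathcal A_T(\psi,n,\rho)$ be the set of laws in $\mathcal P_T$ for which every $q$-dimensional subspace of $\mathbb R^k$ contains such a $\gamma$. The dates may depend on $\gamma$. With $\psi=1$ this is a quantitative version of the alternative of HR.

We call {\em Gaussian null} a law $P_{0,T}$ with $\Upsilon_t\sim\mathcal N(0,\Sigma(\max(t,0)/T))$, where $\Sigma(\cdot)$ is fixed, continuous and positive definite on $[0,1]$, and the relations in $H_0$ hold at every $r\in[0,1]$ for one $\Gamma$.

\begin{proposition}\label{p2}
Let $T^{c_0}\le n\le T^{1-c_0}$ for some $c_0>0$, and suppose that
\[
\frac{n\rho^2\int_0^1\psi^2}{2\log(T/n)}\longrightarrow\kappa\in(0,\infty).
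\]
\begin{itemize}
\item[(i)] If $\kappa>1$, then $\inf_{P\in\mathcal A_T(\psi,n,\rho)}P(\varphi_T=1)\to1$.
\item[(ii)] Let $\kappa<1$, let $P_{0,T}$ be any Gaussian null, and let $K$ be large enough, depending on $\Sigma(\cdot)$ and $R$. Then every sequence of tests $\phi_T$ satisfies
\[
\inf_{P\in\mathcal A_T(\psi,n,\rho)}E_P(\phi_T)\le E_{P_{0,T}}(\phi_T)+o(1).
\]
\end{itemize}
\end{proposition}

The tests in (ii) may use $\psi$, $n$, $\rho$ and the entire null law, including its coefficients and variance functions. The test (\ref{test}) uses none of these and has the same boundary.

For smoothness classes, we measure the distance to $H_0$ by
\[
\Delta(P)=\min_{\Gamma\in\mathbb O}\ \max_{1\le t\le T}\big|(\Gamma'\Omega_t\Gamma)^{-1/2}\Gamma'm_t\big|,
\]
which vanishes exactly under $H_0$. For $0<s\le1$ and $L>0$, let $\mathcal H_T(s,L)$ be the set of laws in $\mathcal P_T$ with the following property. The sample can be cut into intervals of at least $T/\log^2T$ dates such that, for $t$ and $u$ in the same interval,
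\begin{equation}\label{holder}
|\Omega_t^{-1/2}(m_u-m_t)|\le L\,|(u-t)/T|^s,\qquad |\Omega_u-\Omega_t|\le KL\,|(u-t)/T|^s .
\end{equation}
The break dates are unknown. The case $s=1$ corresponds to the piecewise Lipschitz variances of HR.

\begin{proposition}\label{p3}
Let $0<s\le1$, $L>0$, $0<\varepsilon<1$ and
\[
\rho_T^*=L^{1/(2s+1)}\Big(\frac{s+1}{s^2}\,\frac{\log T}{T}\Big)^{s/(2s+1)} .
\]
\begin{itemize}
\item[(i)] $\inf\{P(\varphi_T=1):P\in\mathcal H_T(s,L),\ \Delta(P)\ge(1+\varepsilon)\rho_T^*\}\to1$.
\item[(ii)] Suppose that there is a Gaussian null with constant $\Sigma$, as is always the case when $q<k$, and that $K$ is large enough. Then every sequence of tests $\phi_T$ of asymptotic level $\alpha$ satisfies
\[
\limsup_{T\to\infty}\ \inf\{E_P(\phi_T):P\in\mathcal H_T(s,L),\ \Delta(P)\ge(1-\varepsilon)\rho_T^*\}\le\alpha .
\]
\end{itemize}
\end{proposition}

One test therefore attains the exact constant for all $s\in(0,1]$ and all $L$. At equal noise level, this constant is $2^{s/(2s+1)}$ times the one of D\"umbgen and Spokoiny (2001) for classes without breaks. The reason is that a break can remove one half of the least favorable bump.

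In practice, $S(\Gamma)$ and $S^*(\Gamma)$ are convex programs in $q(k-q)$ variables. For two series with unknown slope and intercept there are two variables, and $\Gamma$ ranges over the unit sphere of $\mathbb R^3$. Our results are asymptotic, and we have not studied the choice of $\ell_T$ and $J$ by simulation. As in HR, the VAR must be correctly specified and GARCH effects are excluded.

\section{Illustrations}\label{S2}

\subsection{Two variances with unknown slope and intercept}

Take $d=2$, $R=I_3$, $q=1$, and suppose that $\sigma_{2t}^2=a_0\sigma_{1t}^2+b_0$ with fixed $(a_0,b_0)$. Then $N_T$ is the uniform distance to the span of the function $r\mapsto r$ and of $\mathcal C[\sigma_1^2]$. Moreover $\lambda_T$ has the order of $\|\mathcal C[\sigma_1^2-\bar\sigma_1^2]\|$, where $\bar\sigma_1^2$ is the time average. Let $\sigma_{1t}^2=1+\delta_Tf(t/T)$ with $f$ continuous and non constant, and let $\ell_T=1/\log T$. By Proposition \ref{p1}, the level is controlled for all $\delta_T$ compatible with {\bf A1}. It is asymptotically exact as soon as $|\delta_T|\sqrt T/\log T\to\infty$.

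This example also shows why plugging in least squares coefficients fails. Let the two components be independent and Gaussian, with $\sigma_{1t}^2=\sigma_1^2(t/T)$ for a continuous function, and $v=\int\sigma_1^4-(\int\sigma_1^2)^2>0$. By the law of large numbers, the slope in the regression of $\Upsilon_{2t}^2$ on $(1,\Upsilon_{1t}^2)$ converges to
\[
a_0\,\frac{v}{v+2\int\sigma_1^4}.
\]
For $a_0\ne0$ this slope is inconsistent, and the plug-in CUSUM statistic diverges at rate $\sqrt T$ under $H_0$. The uniform convergence that HR conjecture to be needed would thus not suffice.

\subsection{Short departures}

Take $k=q=1$, so that the coefficients are known. Let $m_t$ be a triangular spike of height $\rho\to0$ with a fixed slope in rescaled time. Then $\|M\|$ is of order $\sqrt T\rho^2$. If $\rho=o(T^{-1/4})$, Lemma \ref{l2} below with $\mathcal K_T=\{0\}$ shows that the power of the test of HR tends to $\alpha$. In contrast, the power of (\ref{test}) tends to one uniformly over $\mathcal H_T(1,L)$ once $\Delta(P)\ge(1+\varepsilon)(2L\log T/T)^{1/3}$, whether the coefficients are known or not.

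\section{Proofs}\label{S3}

Uniform statements are proved along an arbitrary sequence of laws from the class concerned. The positive constants $c$ and $C$ do not depend on $T$ or on this sequence. By {\bf A1}, $E|W_t|^{2\nu}\le C$ and $K^{-1}I\le\Omega_t\le CI$. We write $\Xi=\hat M-M$. The following published results are used.

\begin{itemize}
\item[(F1)] (von Bahr and Esseen (1965).) For independent centered real $\xi_t$ and $1\le a\le2$, $E|\sum\xi_t|^a\le2\sum E|\xi_t|^a$.
\item[(F2)] (A consequence of Jing, Shao and Wang (2003, Theorem 2.3).) Let $\xi_t$, $t\in B$, be independent and centered, let $2<2\nu\le3$, and put $d_B=(\sum E\xi_t^2)^{1/2}/(\sum E|\xi_t|^{2\nu})^{1/(2\nu)}$. If $d_B\ge1$, then $P(|\chi_B(\xi)|\ge x)\le Ce^{-x^2/2}$ for $0\le x\le d_B$, with $C$ absolute.
\item[(F3)] (Anderson (1955).) For a centered Gaussian vector $G$, a vector $D$ and a symmetric convex set $A$, $P(G+xD\in A)$ is non increasing in $|x|$. Also $P(G\in A)$ does not increase when the covariance of $G$ increases.
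\item[(F4)] (Pr\'ekopa (1973).) Marginals of log-concave functions are log-concave.
\item[(F5)] (Invariance principle; see Jacod and Shiryaev (2003, Chapter VIII).) Let $y_t$ be a triangular array of independent centered vectors such that $T^{-1/2}y_t$ satisfies the Lindeberg condition. If $T^{-1}\sum_{t\le Tr}\mathrm{Var}(y_t)$ converges uniformly to a continuous $\omega(r)$, then $\mathcal C[y]$ converges weakly to the continuous centered Gaussian process with independent increments and variance $\omega$.
\end{itemize}

\begin{lemma}\label{l1}
We have $\sum_{t=1}^T|\hat W_t-W_t|^2=O_p(1)$, $\|\Xi-\mathcal C[W-m]\|=o_p(1)$, $\|\Xi\|=O_p(1)$, $E^*\|\hat M^*\|^2=O_p(1)$, and
\begin{equation}\label{lln}
\max_{j\le T}\Big|T^{-1}\sum_{t=1}^j(\hat W_t\hat W_t'-\Omega_t)\Big|=o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
By {\bf A0}, $Z_t=X_t-\mu_0=\sum_{j\ge0}\Psi_j\Upsilon_{t-j}$, with $\Psi_0=I$ and $\sum|\Psi_j|<\infty$. Let $x_t=(1,Z_{t-1}',\dots,Z_{t-p}')'$, so that $E|x_t|^4\le C$. The lags in $x_t$ are centered. They equal a fixed invertible transform of $(\Upsilon_{t-1},\dots,\Upsilon_{t-p})$ plus an independent vector. Hence $E(x_tx_t')\ge cI$.

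For fixed $i$ and $j$, each entry of $\Upsilon_{t-i}\Upsilon_{t-j}'$ is uncorrelated across $t$. Its centered average has $L^2$ norm at most $CT^{-1/2}$, and the same holds for $\Upsilon_{t-i}$. Summing over $i$ and $j$ gives $T^{-1}\sum\{x_tx_t'-E(x_tx_t')\}=o_p(1)$. Doob's inequality gives $\max_j|\sum_{t=1}^jx_t\Upsilon_t'|=O_p(\sqrt T)$. The residuals are therefore $\hat\Upsilon_{it}=\Upsilon_{it}-\pi_i'x_t$ with $\pi_i=O_p(T^{-1/2})$, and
\[
\hat\Upsilon_{it}^2-\Upsilon_{it}^2=-2\pi_i'x_t\Upsilon_{it}+(\pi_i'x_t)^2 .
\]
The partial sums of this difference are uniformly $O_p(1)$. Its sum of squares is at most $8|\pi_i|^2\sum|x_t|^2|\Upsilon_t|^2+2|\pi_i|^4\sum|x_t|^4=O_p(1)$. This proves the first two claims, and Doob's inequality gives the third.

With $W_t$ in place of $\hat W_t$, the maximum in (\ref{lln}) has $\nu$th moment at most $CT^{1-\nu}$, by Doob's inequality and (F1). The first claim and the Cauchy--Schwarz inequality then give (\ref{lln}). Finally $E^*\|\hat M^*\|^2\le4T^{-1}\sum|\hat W_t|^2=O_p(1)$.
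\end{proof}

\begin{lemma}\label{l2}
Let $\Gamma_T\in\mathbb O$ satisfy $\sum|\Gamma_T'm_t|^2=o(T)$.
\begin{itemize}
\item[(a)] The bounded Lipschitz distance between the laws of $\Gamma_T'\Xi$ and $G_T$ tends to zero. The same holds, in probability, for the law of $\Gamma_T'\hat M^*$ given the data.
\item[(b)] Let $\mathcal K_T\ni0$ be a deterministic closed convex subset of a linear space of $\mathbb R^q$-valued polygonal lines, of dimension at most $k^2$. Let $N$ be the uniform distance to $\mathcal K_T$. Then the distribution functions $F_T$ of $N(G_T)$ are uniformly equicontinuous on $\mathbb R$ for $T$ large.
\end{itemize}
Consequently the distribution function of $N(\Gamma_T'\Xi)$, and that of $N(\Gamma_T'\hat M^*)$ given the data, are uniformly within $o(1)$ and $o_p(1)$ of $F_T$.
\end{lemma}

\begin{proof}
(a) By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $T^{-1}\sum_{t\le Tr}\Gamma_T'\Omega_t\Gamma_T$ converges uniformly to a Lipschitz function. By (F5) and Lyapunov's condition, $G_T$ and $\Gamma_T'\mathcal C[W-m]$ then have the same weak limit. So does $\Gamma_T'\Xi$, by Lemma \ref{l1}.

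Along a further subsequence, (\ref{lln}) holds almost surely. It implies that $\max_t|\hat W_t|^2=o(T)$ and $\sum|\hat W_t|^2=O(T)$. The conditional Lindeberg condition for $T^{-1/2}\eta_t\Gamma_T'\hat W_t$ follows, and (F5) gives the same limit again.

(b) Let $\Pi x$ collect the values of the first coordinate of $x$ at the points $\lfloor iT/(k^2+1)\rfloor/T$, $1\le i\le k^2+1$. Some unit vector $a$ is orthogonal to $\Pi\mathcal K_T$, so $|a'\Pi G_T|\le(k^2+1)^{1/2}N(G_T)$. The increments of $\Pi G_T$ are independent with variances at least $c$. Hence the variance of $a'\Pi G_T$ is bounded away from zero, and $F_T(x)\le Cx$ for $x\ge0$.

Next, (F3) gives, for $x>0$,
\[
F_T(x)\ge P(\|G_T\|\le x)\ge P(C\|\mathbb B\|\le x)=:\underline F(x)>0,
\]
where $\mathbb B$ is a standard Brownian motion in $\mathbb R^q$. Since $N$ is convex, $\log F_T$ is concave on $(0,\infty)$ by (F4). For $x\ge x_0>0$ and $\delta>0$ it follows that
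\[
F_T(x+\delta)-F_T(x)\le\log F_T(x+\delta)-\log F_T(x)\le(2\delta/x_0)\log\{1/\underline F(x_0/2)\}.
\]
For $x<x_0$ the increment is at most $C(x_0+\delta)$. This proves (b). The last assertion follows because $N$ is 1-Lipschitz.
\end{proof}

For the scan we need a perturbation bound. Non zero vectors satisfy $\big|z/|z|-y/|y|\big|\le2|z-y|/|y|$. Therefore, if $\sum_{t\in B}y_t^2\ge ch$ for every block $B$ of a window $w$, then for every sequence $z$,
\begin{equation}\label{pert}
|Q_w(z)-Q_w(y)|\le2c^{-1/2}\Big\{\sum_{t=1}^T(z_t-y_t)^2\Big\}^{1/2}.
\end{equation}
This remains true when $z$ vanishes on a block, since $|\chi_B(y)|\le\sqrt h$.

\begin{lemma}\label{l3}
If $\sum|\Gamma_T'm_t|^2=O(1)$, the probability that the scan discards $\Gamma_T$ tends to zero.
\end{lemma}

\begin{proof}
For $e\in\mathcal E$ let $\xi_t=(\Gamma_Te)'(W_t-m_t)$. On a block of length $h$ we have $\sum E\xi_t^2\ge h/K-O(1)$ and $\sum E|\xi_t|^{2\nu}\le Ch$. Thus $d_B\ge ch^{(\nu-1)/(2\nu)}$, which eventually exceeds every power of $\log T$.

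Put $y=2(1+2/J)\log(T/h)+J^2$, so that $y\le C\log T$ and $\sqrt y\le\tau_w-J$. Integrating the bound (F2) gives
\[
E\exp\big\{\tfrac12(1-1/J)\min(\chi_B(\xi)^2,y)\big\}\le CJ .
\]
The blocks of a window are independent, and $Q_w(\xi)^2>y$ implies $\sum_{B\in w}\min(\chi_B(\xi)^2,y)\ge y$. For $J\ge4$, Markov's inequality yields
\[
P\{Q_w(\xi)>\tau_w-J\}\le(CJ)^Je^{-J^2/4}(h/T)^{1+1/(2J)} .
\]
There are at most $T/h$ windows with block length $h$, and $\sum_h(h/T)^{1/(2J)}\le CJ$. The sum of these probabilities over all $e$ and $w$ is at most $(3J)^q(CJ)^{J+1}e^{-J^2/4}$, which tends to zero.

For a large constant $A$ we have $\sum_{t\in B}E\min(\xi_t^2,A)\ge h/(4K)$. Hoeffding's inequality gives $P\{\sum_{t\in B}\xi_t^2<h/(8K)\}\le e^{-ch}$. There are at most $2T$ blocks and $h\ge\exp(\sqrt{\log T})$. So, with probability tending to one, (\ref{pert}) applies to $\xi$ for all $e$ and $w$. By Lemma \ref{l1} and the hypothesis, replacing $\xi$ by $(\Gamma_Te)'\hat W$ changes the $Q_w$ by $O_p(1)$, uniformly in $e$ and $w$. As $J\to\infty$, the result follows.
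\end{proof}

\noindent{\bf Proof of Proposition \ref{p1}.}\quad
(i) Let $\Gamma_T'm_t=0$ for all $t$, so that $\Gamma_T'\hat M=\Gamma_T'\Xi$. Apply Lemma \ref{l2} to the symmetric set $\mathcal K_T=\{U'M:U\in\mathcal U(\Gamma_T)\}$. Both $|S(\Gamma_T)-N(\Gamma_T'\Xi)|$ and $|S^*(\Gamma_T)-N(\Gamma_T'\hat M^*)|$ are at most $\ell_T\|\Xi\|=o_p(1)$. Hence
\[
\hat p(\Gamma_T)=1-F_T\{N(\Gamma_T'\Xi)\}+o_p(1),
\]
which is asymptotically uniform on $[0,1]$. Rejection requires that $\hat p(\Gamma_T)\le\alpha$ or that the scan discards $\Gamma_T$. Lemma \ref{l3} concludes.

\medskip
(ii) We now apply Lemma \ref{l2} with $N=N_T$. Choose $a_T\to\infty$ with $a_T\ell_T\to0$ and $a_T=o(\ell_T\lambda_T)$. Take $T$ so large that $\|D_T\|\le a_T$, $\ell_T\le1/6$ and $6a_T\le\ell_T\lambda_T$. By Lemma \ref{l1} we may work on the event $\|\Xi\|\le a_T$, and $\pi^*:=P^*(\|\hat M^*\|>a_T)=o_p(1)$. Write $Y=N_T(\Gamma_T'\hat M)$ and $Y^*=N_T(\Gamma_T'\hat M^*)$, and note that $\|\Gamma_T'\hat M\|\le2a_T$.

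If $V'\Gamma_T=0$, then $\|V'M\|\ge\lambda_T|V|$. A minimizer in (\ref{defs}) therefore satisfies
\begin{equation}\label{Vb}
|V|\le2\|x\|/\lambda_T ,
\end{equation}
and it belongs to $\mathcal U(\Gamma_T)$ when $\|x\|\le2a_T$. Hence $|S(\Gamma_T)-Y|\le\ell_Ta_T$. Likewise $|S^*(\Gamma_T)-Y^*|\le\ell_Ta_T$ when $\|\hat M^*\|\le a_T$. By Lemma \ref{l2},
\begin{equation}\label{ptrue}
\hat p(\Gamma_T)=1-F_T(Y)+o_p(1).
\end{equation}

We show next that no other candidate has an appreciably larger $p$-value. Since $S^*(\Gamma)\le\|\hat M^*\|$, we have $\hat p(\Gamma)\le\pi^*$ whenever $S(\Gamma)>a_T$. Suppose then that $S(\Gamma)\le a_T$, with minimizer $U$. Write $\Gamma+U=\Gamma_T\Theta+V$, where $V'\Gamma_T=0$. As $|\Theta|\le|\Gamma+U|\le2$,
\[
\lambda_T|V|\le\|V'M\|\le S(\Gamma)+2\|\Xi\|+2\|D_T\|\le5a_T,
\]
so $|V|\le\ell_T$. Multiplying $\Gamma$ on the right by an orthogonal matrix changes neither $S$ nor $S^*$. By the polar decomposition we may thus take $\Theta$ symmetric and positive semidefinite. From $\Theta^2=I+U'U-V'V$ we get $|\Theta-I|\le\ell_T$, and then $|\Gamma-\Gamma_T|\le3\ell_T$. It follows that
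\[
S(\Gamma)=\|\Theta\Gamma_T'\hat M+V'M+V'\Xi\|\ge Y-3\ell_Ta_T .
\]

On the event $\|\hat M^*\|\le a_T$, let $V^*$ be a minimizer defining $Y^*$. By (\ref{Vb}), $|V^*|\le\ell_T/3$. Set $\Theta^*=(\Gamma'\Gamma_T)^{-1}\Gamma'V^*$ and $U^*=V^*-\Gamma_T\Theta^*$. Since $|\Gamma'\Gamma_T-I|\le1/2$, we have $|\Theta^*|\le2|V^*|$, and $U^*\in\mathcal U(\Gamma)$. Therefore
\[
S^*(\Gamma)\le Y^*+|\Gamma-\Gamma_T|\,\|\hat M^*\|+|\Theta^*|\,\|D_T\|+|U^*|\,\|\Xi\|\le Y^*+5\ell_Ta_T .
\]
We conclude that $\sup_\Gamma\hat p(\Gamma)\le P^*(Y^*\ge Y-8\ell_Ta_T)+\pi^*$. With Lemma \ref{l2} and (\ref{ptrue}), this gives
\begin{equation}\label{psup}
\sup_\Gamma\hat p(\Gamma)=1-F_T(Y)+o_p(1).
\end{equation}

For real $x$, the density of the law of $G_T+xD_T$ with respect to that of $G_T$ is $\exp(x\zeta-x^2\sigma^2/2)$, where $\zeta\sim\mathcal N(0,\sigma^2)$ and $\sigma^2\le K\sum|\Gamma_T'm_t|^2=O(1)$. Since $F_T(N_T(G_T))$ is uniform, the Cauchy--Schwarz inequality gives
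\[
P\{|1-F_T(N_T(G_T+D_T))-\alpha|\le\delta\}=O(\sqrt\delta),
\]
uniformly in $T$. By Lemma \ref{l2}, the bounded Lipschitz distance between the laws of $F_T(Y)$ and $F_T(N_T(G_T+D_T))$ tends to zero. By (\ref{ptrue}) and (\ref{psup}), both events $\{\sup_\Gamma\hat p(\Gamma)\le\alpha\}$ and $\{\hat p(\Gamma_T)\le\alpha\}$ then have probability $P\{N_T(G_T+D_T)\ge z_T\}+o(1)$. The first event implies rejection. Rejection implies the second, outside the event of Lemma \ref{l3}. This proves the formula, and the limit $\alpha$ when $D_T=0$.

Finally let $\liminf N_T(D_T)>0$, and put $\beta_T(x)=P\{N_T(G_T+xD_T)\le z_T\}$. The density formula extends $\beta_T$ to an entire function bounded by $\exp(\sigma^2|x|^2/2)$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $\beta$. We have $\beta(0)=1-\alpha$, and $\beta$ is non increasing on $[0,\infty)$ by (F3). Also $\beta(x)\to0$ as $x\to+\infty$, because $z_T=O(1)$ and $N_T(G_T+xD_T)\ge xN_T(D_T)-\|G_T\|$. If $\beta(1)=\beta(0)$, then $\beta$ would be constant on $[0,1]$, hence everywhere, which is impossible. The limiting power $1-\beta(1)$ thus exceeds $\alpha$.

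\medskip
(iii) For $U\in\mathcal U(\Gamma)$ we can write $\Gamma+U=\tilde\Gamma(I+U'U)^{1/2}$ with $\tilde\Gamma\in\mathbb O$. For large $T$ it follows that $\inf_\Gamma S(\Gamma)\ge\min_\Gamma\|\Gamma'M\|-2\|\Xi\|$, which diverges in probability. Since $S^*(\Gamma)\le\|\hat M^*\|$, Lemma \ref{l1} gives $\sup_\Gamma\hat p(\Gamma)=o_p(1)$.\hfill$\square$\\

The power of the scan is governed by the following deterministic quantities. For $\gamma\in\mathbb R^k$ and a unit vector $\beta$, let
\[
f_w(\gamma,\beta)=\frac1{\tau_w}\Big\{\sum_{B\in w}\frac{(\sum_{t\in B}\gamma'm_t)^2}{\sum_{t\in B}\beta'\Omega_t\beta}\Big\}^{1/2},
\]
and for unit $\gamma$ let $\Lambda(\gamma)=\max_wf_w(\gamma,\gamma)$. The best window depends on $\gamma$, and bounding the noise over all windows would lose the exact constant. The next lemma avoids this.

\begin{lemma}\label{l4}
If $\liminf_T\min_{\Gamma\in\mathbb O}\max_{|e|=1}\Lambda(\Gamma e)>1$, then with probability tending to one the scan discards every $\Gamma\in\mathbb O$.
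\end{lemma}

\begin{proof}
Each $f_w(\cdot,\beta)$ is a seminorm. The bounds on $\Omega_t$ give, for unit $\beta$ and $\tilde\beta$,
\begin{equation}\label{lip}
f_w(\gamma,\beta)\le(1+C|\beta-\tilde\beta|)\,f_w(\gamma,\tilde\beta).
\end{equation}

{\em Step 1: the net $\mathcal E$ suffices.} Fix $\Gamma$. Let $\Lambda^*=f_w(\gamma,\gamma)$ be the maximum of $\Lambda$ on the unit sphere of its column space. By (\ref{lip}), $f_w(u,\beta)\le C|u|\Lambda^*$ for all $u$ in this space and all unit $\beta$. Choose $\gamma_1\in\Gamma\mathcal E$ within $1/J$ of $\gamma$. Then
\[
\Lambda(\gamma_1)\ge f_w(\gamma,\gamma_1)-f_w(\gamma-\gamma_1,\gamma_1)\ge(1-C/J)\Lambda^* .
\]
So there is $\delta>0$ such that, for large $T$, every $\Gamma$ has some $e\in\mathcal E$ with $\Lambda(\Gamma e)\ge1+\delta$.

{\em Step 2: a bounded number of windows suffices.} Fix $\varepsilon\in(0,1)$ and a unit $\beta$, and consider the seminorm $f=\max_wf_w(\cdot,\beta)$. Modulo its kernel, $f$ is a norm on a space of dimension at most $k$. Its unit sphere has an $\varepsilon$-net for the distance $f$ with at most $(3/\varepsilon)^k$ points, however ill-conditioned $f$ is. For each point of this net, keep one window attaining the maximum. By the triangle inequality and homogeneity, the maximum of $f_w(\gamma,\beta)$ over the kept windows is at least $(1-\varepsilon)f(\gamma)$ for every $\gamma$.

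Repeat this for each $\beta$ in a Euclidean $\varepsilon$-net of the unit sphere. Using (\ref{lip}) twice, we obtain a deterministic set $\mathcal W_0$ of at most $(3/\varepsilon)^{2k}$ windows such that
\[
\max_{w\in\mathcal W_0}f_w(\gamma,\gamma)\ge(1-C\varepsilon)\Lambda(\gamma)\qquad\mbox{for all unit }\gamma .
\]
We fix $\varepsilon$ so that $(1-C\varepsilon)(1+\delta)\ge1+\delta/2$.

{\em Step 3: the noise on these windows is negligible.} The windows of $\mathcal W_0$ contain $O(J)$ blocks. By (F1), and because $Jh^{1-\nu}\to0$ uniformly in $h$, the maximum over these blocks of $|h^{-1}\sum_{t\in B}(W_tW_t'-\Omega_t)|$ is $o_p(1)$. The sum over them of $h^{-1}|\sum_{t\in B}(W_t-m_t)|^2$ has expectation $O(J)$. Combining these bounds with (\ref{pert}) and Lemma \ref{l1}, we get
\[
Q_w(\gamma'\hat W)\ge\{1-o_p(1)\}\,\tau_wf_w(\gamma,\gamma)-O_p(\sqrt J),
\]
uniformly over unit $\gamma$ and $w\in\mathcal W_0$. Since $\tau_w\ge2J$, Steps 1 and 2 give the result.
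\end{proof}

Both lower bounds rest on one construction. Its likelihood ratio step is a standard one, used for instance by Brutsche and Riepl (2026). The additional task is to move away from all the relations simultaneously.

\begin{lemma}\label{l5}
Let $\psi,n,\rho$ be as in Proposition \ref{p2} with $\kappa<1$. Let $P_{0,T}$ be a Gaussian null, let $K$ be large enough and let $\delta>0$. For large $T$ there is a finite family $\mathcal F_T\subset\mathcal P_T$ such that:
\begin{itemize}
\item[(a)] under each of its laws, every unit $\gamma$ satisfies (\ref{dep}), for some dates and sign, with $\psi-\delta$ in place of $\psi$;
\item[(b)] the total variation distance between its uniform mixture and $P_{0,T}$ tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\rho\to0$. Let $m^0(r)$ and $\Omega^0(r)$ be the first two moments of $W$ when $\Upsilon\sim\mathcal N(0,\Sigma(r))$. They are continuous, and $\Omega^0(r)$ is positive definite. Let $\mathcal G=\{\gamma:\gamma'm^0(r)=0\mbox{ for all }r\}$, a subspace of dimension at least $q$. Take a $\delta_1$-net $\gamma_1,\dots,\gamma_{j_0}$ of its unit sphere, where $\delta_1$ is a small constant, and put $v_j=\gamma_j'\Omega^0(0)\gamma_j$.

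At the start of the sample, mark $2j_0$ consecutive stretches of $\lfloor T/(2j_0\log T)\rfloor$ dates. In stretch $2j$, mark $\bar n=\lfloor T/(2j_0n\log T)\rfloor$ disjoint runs of $n$ consecutive dates. A member of $\mathcal F_T$ is obtained by choosing one run for each $j\le j_0$. At the $i$th date $t$ of the $j$th chosen run, multiply the density of $\Upsilon_t$ by
\[
\exp\{\theta_t\gamma_j'W_t-\Phi_{jt}(\theta_t)\},\qquad \theta_t=\rho\,\psi(i/n)/\sqrt{v_j},
\]
where $\Phi_{jt}$ is the cumulant generating function of $\gamma_j'W_t$ under $P_{0,T}$. All other dates are unchanged.

The variable $\gamma_j'W_t$ is a constant plus a quadratic form in $\Upsilon_t$. For large $T$ the new law is thus centered Gaussian, with a covariance that is smooth in $\theta_t$. Hence $\mathcal F_T\subset\mathcal P_T$ for large $K$. Since $\gamma_j'm^0=0$, we have on the $j$th chosen run, uniformly,
\begin{equation}\label{tilt}
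m_t=m^0(t/T)+\theta_t\Omega^0(0)\gamma_j+o(\rho),\qquad \Omega_t=\Omega^0(0)+o(1).
\end{equation}

(a) Let $u$ be the component of $\gamma$ orthogonal to $\mathcal G$. By equivalence of norms, $\max_r|u'm^0(r)|\ge2c|u|$. By uniform continuity, $\pm u'm^0\ge c|u|$ on an interval whose length is bounded below independently of $u$. For large $T$ this interval contains $n$ consecutive unchanged dates. This proves the claim when $|u|\ge A\rho$, for a large constant $A$.

If $|u|<A\rho$, change the sign of $\gamma$ so that $u'm^0(0)\ge0$, and choose $j$ with $|\gamma-\gamma_j|\le2\delta_1$. On the $j$th chosen run, $\gamma'm^0(t/T)=u'm^0(t/T)\ge-o(\rho)$, because $t/T\le1/\log T$. Then (\ref{tilt}) gives
\[
\gamma'm_t\ge\rho\{\psi(i/n)\sqrt{v_j}-C\delta_1-o(1)\},\qquad |(\gamma'\Omega_t\gamma)^{1/2}-\sqrt{v_j}|\le C\delta_1+o(1).
\]
The claim follows for $\delta_1$ small enough.

(b) The likelihood ratio of the mixture, computed from the innovations, is $\prod_{j\le j_0}\mathcal L_j$. Here $\mathcal L_j$ is the average of the likelihood ratios $\mathcal L_{jl}$ of the $\bar n$ runs in stretch $2j$. Under $P_{0,T}$ all the $\mathcal L_{jl}$ are independent with mean one. For $\theta=O(\rho)$ and $t\le T/\log T$ we have $\Phi_{jt}(\theta)=\frac12\theta^2v_j\{1+o(1)\}$ uniformly. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\kappa<1$. Then
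\[
\log E\mathcal L_{jl}^{1+\varepsilon}=\sum_t\{\Phi_{jt}((1+\varepsilon)\theta_t)-(1+\varepsilon)\Phi_{jt}(\theta_t)\}=\{\varepsilon(1+\varepsilon)\kappa+o(1)\}\log(T/n).
\]
Since $\log\bar n\sim\log(T/n)$, (F1) gives
\[
E|\mathcal L_j-1|^{1+\varepsilon}\le2\bar n^{-\varepsilon}\big(1+\max_lE\mathcal L_{jl}^{1+\varepsilon}\big)\to0 .
\]
Thus $E|\prod_j\mathcal L_j-1|\le\sum_jE|\mathcal L_j-1|\to0$. The observations are a fixed function of the innovations, so (b) follows.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p2}.}\quad
(i) Let $\gamma$ satisfy (\ref{dep}), and let $h$ be the power of two with $n/J\le h<2n/J$. It is an admissible block length for large $T$. The blocks of length $h$ contained in $\{t_1,\dots,t_n\}$ are consecutive and number at most $J$, so they lie in one window $w$. They cover all but at most $2h=o(n)$ of these dates. By (\ref{dep}) and the uniform continuity of $\psi$,
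\[
\tau_w^2f_w(\gamma,\gamma)^2\ge\frac{\rho^2}h\sum_{B\subset\{t_1,\dots,t_n\}}\Big\{\sum_{i:\,t_i\in B}\psi(i/n)\Big\}^2=n\rho^2\Big\{\int_0^1\psi^2+o(1)\Big\},
\]
uniformly in $\gamma$ and in the law. As $J^2=o(\log T)$, we have $\tau_w^2\sim2\log(T/n)$. Hence $\Lambda(\gamma)\ge\sqrt\kappa-o(1)$, and Lemma \ref{l4} applies.

\medskip
(ii) Choose $\delta>0$ so small that the limit $\kappa$ remains below one when $\psi$ is replaced by $\psi+\delta$. Apply Lemma \ref{l5} to $\psi+\delta$. By (a), $\mathcal F_T\subset\mathcal A_T(\psi,n,\rho)$. By (b), the average power of $\phi_T$ over $\mathcal F_T$ is at most $E_{P_{0,T}}(\phi_T)+o(1)$.\hfill$\square$\\

\noindent{\bf Proof of Proposition \ref{p3}.}\quad
Let $\psi(x)=1-x^s$, so that $\int_0^1\psi^2=2s^2/\{(s+1)(2s+1)\}$. With $n^*=T(\rho_T^*/L)^{1/s}$ we have
\begin{equation}\label{calib}
n^*(\rho_T^*)^2\int_0^1\psi^2=\frac{2\log T}{2s+1}\sim2\log(T/n^*).
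\end{equation}

(i) Take $n=\lfloor n^*\rfloor$. If $\Delta(P)\ge(1+\varepsilon)\rho_T^*$, then every $q$-dimensional subspace contains a unit $\gamma$ with $\gamma'm_t\ge(1+\varepsilon)\rho_T^*(\gamma'\Omega_t\gamma)^{1/2}$ at some date $t$. For large $T$, the interval of the partition containing $t$ also contains the $n$ following dates or the $n$ preceding ones. On that side, (\ref{holder}) gives
\[
\gamma'm_{t\pm i}\ge\{(1+\varepsilon)\rho_T^*-L(i/T)^s\}(\gamma'\Omega_t\gamma)^{1/2}\ge(1+\varepsilon)\rho_T^*\,\psi(i/n)\,(\gamma'\Omega_t\gamma)^{1/2}
\]
and $|\Omega_{t\pm i}-\Omega_t|\le K\rho_T^*$, for $1\le i\le n$. Hence $P\in\mathcal A_T(\psi,n,(1+\varepsilon/2)\rho_T^*)$ for large $T$. By (\ref{calib}), Proposition \ref{p2}(i) applies with $\kappa=(1+\varepsilon/2)^2$.

\medskip
(ii) Apply Lemma \ref{l5} with constant $\Sigma$, $n=\lceil n^*\rceil$, $\rho=(1-\varepsilon/2)\rho_T^*$ and $\delta=\varepsilon/4$. By (\ref{calib}), $\kappa=(1-\varepsilon/2)^2<1$. Part (a) with $i=1$ shows that, for large $T$, every $P\in\mathcal F_T$ satisfies
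\[
\Delta(P)\ge\rho(1-n^{-s}-\delta)\ge(1-\varepsilon)\rho_T^* .
\]

It remains to check that $\mathcal F_T\subset\mathcal H_T(s,L)$. Cut the sample just before each chosen run. Every resulting interval is at least as long as a stretch, so it has at least $T/\log^2T$ dates for large $T$. The moments are constant on the first interval. On the interval starting with the $j$th chosen run, put $\theta_t=0$ after that run. There $(m_t,\Omega_t)$ is a fixed smooth function of $\theta_t$. Since $x\mapsto\max(1-x^s,0)$ is $s$-H\"older with constant one,
\[
|\theta_u-\theta_t|\le\rho\,|(u-t)/n|^s/\sqrt{v_j}\le(1-\varepsilon/2)L\,|(u-t)/T|^s/\sqrt{v_j}.
\]
Uniformly over $\theta=O(\rho)$, the derivative of the mean is $dm/d\theta=\Omega^0\gamma_j+o(1)$, so that $|\Omega_t^{-1/2}\,dm/d\theta|=\sqrt{v_j}+o(1)$. The derivative of $\Omega$ is bounded by a constant depending only on $\Sigma$ and $R$. Thus (\ref{holder}) holds for $K$ and $T$ large. Lemma \ref{l5}(b) bounds the average power over $\mathcal F_T$ by $\alpha+o(1)$.\hfill$\square$

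\section*{References}
\begin{description}
\item[]{\sc Anderson, T.W.} (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proceedings of the American Mathematical Society} 6, 170-176.
\item[]{\sc von Bahr, B., and Esseen, C.-G.} (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \textit{Annals of Mathematical Statistics} 36, 299-303.
\item[]{\sc Bierens, H.J.} (2000) Nonparametric nonlinear cotrending analysis, with an application to interest and inflation in the United States. \textit{Journal of Business and Economic Statistics} 18, 323-337.
\item[]{\sc Brutsche, J., and Riepl, L.} (2026) Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\item[]{\sc Bugni, F.A., Canay, I.A., and Shi, X.} (2017) Inference for subvectors and other functions of partially identified parameters in moment inequality models. \textit{Quantitative Economics} 8, 1-38.
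\item[]{\sc Chan, H.P., and Walther, G.} (2013) Detection with the scan and the average likelihood ratio. \textit{Statistica Sinica} 23, 409-428.
\item[]{\sc Chernozhukov, V., Newey, W.K., and Santos, A.} (2023) Constrained conditional moment restriction models. \textit{Econometrica} 91, 709-736.
\item[]{\sc Dufour, J.-M.} (1997) Some impossibility theorems in econometrics with applications to structural and dynamic models. \textit{Econometrica} 65, 1365-1387.
\item[]{\sc D\"uker, M.-C., Pipiras, V., and Sundararajan, R.} (2022) Cotrending: testing for common deterministic trends in varying means model. \textit{Journal of Multivariate Analysis} 187, 104825.
\item[]{\sc D\"umbgen, L., and Spokoiny, V.G.} (2001) Multiscale testing of qualitative hypotheses. \textit{Annals of Statistics} 29, 124-152.
\item[]{\sc Engle, R.F., and Granger, C.W.J.} (1987) Co-integration and error correction: representation, estimation, and testing. \textit{Econometrica} 55, 251-276.
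\item[]{\sc Fan, J., Liao, Y., and Yao, J.} (2015) Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica} 83, 1497-1541.
\item[]{\sc Fryzlewicz, P.} (2024) Narrowest Significance Pursuit: inference for multiple change-points in linear models. \textit{Journal of the American Statistical Association} 119, 1633-1646.
\item[]{\sc Hirukawa, J., and Ra\"{\i}ssi, H.} (2020) Investigating linear relationships between non constant variances of economic variables. arXiv:2003.12814.
\item[]{\sc Jacod, J., and Shiryaev, A.N.} (2003) \textit{Limit Theorems for Stochastic Processes.} Second edition, Springer, Berlin.
\item[]{\sc Jing, B.-Y., Shao, Q.-M., and Wang, Q.} (2003) Self-normalized Cram\'er-type large deviations for independent random variables. \textit{Annals of Probability} 31, 2167-2215.
\item[]{\sc K\"ohne, J., and Mies, F.} (2025) At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
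\item[]{\sc Lepski, O.V., and Tsybakov, A.B.} (2000) Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \textit{Probability Theory and Related Fields} 117, 17-48.
\item[]{\sc Pr\'ekopa, A.} (1973) On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum} 34, 335-343.
\item[]{\sc Stock, J.H., and Wright, J.H.} (2000) GMM with weak identification. \textit{Econometrica} 68, 1055-1096.
\item[]{\sc Sundararajan, R.R., Pipiras, V., and Pourahmadi, M.} (2021) Stationary subspace analysis of nonstationary covariance processes: eigenstructure description and testing. \textit{Bernoulli} 27, 381-418.
\item[]{\sc Walther, G., and Perry, A.} (2022) Calibrating the scan statistic: finite sample performance versus asymptotics. \textit{Journal of the Royal Statistical Society B} 84, 1608-1639.
\end{description}

\end{document}
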